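\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ms}{M_{\mathrm{safe}}}
\newcommand{\Mr}{M_{\mathrm{risky}}}
\DeclareMathOperator{\Indep}{Indep}
\DeclareMathOperator{\Fixed}{Fixed}
\DeclareMathOperator{\Succ}{Succ}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Var}{Var}

\title{Cryptogenography to Within a Constant Number of Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
A random set of $l$ people in a large crowd know a secret. They want to publish it using only public communication, and no observer should afterwards assign probability more than $c$ to the event that a given person knew it. Jakobsen showed that the capacity is $\frac{-\ln(1-c)}{c}-1$ nats per leaker. We determine the optimal length of the secret up to an additive constant. For fixed $c\in(0,1)$ and fixed error probability $\epsilon\in(0,1)$, when the size of the crowd may be chosen freely, it is
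\[\left(\frac{-\ln(1-c)}{c}-1\right)l+\Phi^{-1}(\epsilon)\sqrt{\frac{cl}{1-c}}+\frac12\ln l+O(1)\]
nats, where $\Phi$ is the standard normal distribution function. The upper bound covers all interactive protocols, and an explicit protocol attains it. We also find the exact exponent of the success probability above capacity, and the limiting value of the cryptogenography game when the length of the secret is proportional to $l$.

\section{Introduction}
A hundred clerks in a large ministry know where a ledger is hidden. They would like to tell Frank, a journalist. Unfortunately, all they say is also heard by Eve, a prosecutor who can break any cipher, and who will charge anyone she is more than $95\%$ sure about. The remaining clerks know nothing, but are willing to provide cover. By a theorem of Jakobsen \cite{Jak}, each informed clerk is worth about $3.1$ bits in the limit of many informed clerks. This limit does not tell us how much a finite group loses, or how much it could gain by accepting a large risk of failure.

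Here is something the clerks can do. They make one list for each possible hiding place, and put every name on every list. They then take turns crossing their own names off lists at random, except that an informed clerk never leaves the correct list. A list is closed when it is down to $106$ names, so Eve is always left in doubt. Frank bets on the list that stays open longest. We will prove that for a fixed threshold and error probability, no protocol beats this one by more than a constant number of bits, however many clerks are informed.

\subsection{Previous Work and Our Results}
Cryptogenography was introduced by Brody, Jakobsen, Scheder and Winkler \cite{BJSW} as a game with one leaker and one secret bit. Its two-player case was studied further in \cite{DK,STZ}, and a variant with computationally bounded observers in \cite{JO}. The closest work to ours is \cite{Jak}, which treats many leakers. Put
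\[\kappa(p)=\frac{-\ln(1-p)}{p}=1+\frac p2+\frac{p^2}3+\cdots.\]
It is shown there that $l$ leakers can reliably leak $\kappa(c)-1$ nats each, and that if everyone is a leaker independently with probability $b<c$, the capacity is $b(\kappa(c)-\kappa(b))$ nats per person. These are first-order results with error tending to $0$. We know of no later sharpening of them.

Fix $0<b_0<c<1$ and $\epsilon\in(0,1)$, and let exactly $l$ out of $n$ people be leakers, with $b=l/n\le b_0$. Our main result, Theorem \ref{theo:main}, is that the longest secret that can be leaked with error $\epsilon$ has
\begin{equation}\label{eq:main}
l\big(\kappa(c)-\kappa(b)\big)+\Phi^{-1}(\epsilon)\sqrt{l\left(\frac{c}{1-c}-\frac{b}{1-b}\right)}+\frac12\ln l+O(1)
\end{equation}
nats, uniformly in $n$. This holds whether the threshold $c$ must always be respected or a violation just counts as an error. Optimising over $n$ gives the formula in the abstract. At rates above capacity the success probability decays exponentially, and Theorem \ref{theo:exponent} gives the exponent. Theorem \ref{theo:indep} is the analogue of \eqref{eq:main} for independent leakers, with $b<c$ fixed. The two models have the same first term but different second terms.

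In the game version, Eve accuses one person, and the group wins if Frank is right and Eve is wrong. For a secret of $Rl$ nats and $l\to\infty$, it is shown in \cite{Jak} that the value is asymptotically between $q$ and $\ln(1+R)/R$, where $q\in(0,1)$ solves $q=e^{-(1+R)(1-q)}$. For $R=1$ these bounds are about $0.203$ and $0.693$. We show that the limit is $q$ for every fixed $R>0$.

For memoryless channels, expansions like \eqref{eq:main} go back to Strassen \cite{Str}; see also \cite{PPV,TT}. We take from that literature the hypothesis testing bound in Lemma \ref{lemm:test} and the union bound that produces the logarithmic term. Little more is needed for independent leakers. The main difficulty is the upper bound for a fixed number of leakers, where each message changes what Eve thinks of everybody. Here we use H\'ajek's comparison of fixed-size samples with independent ones \cite{Haj}, the extremal martingale maxima of Blackwell, Dubins and Gilat \cite{BD,DG}, and stable polynomials \cite{BBL,Wag}. The randomised completion of running maxima in Section \ref{sec:ranks} also appears in \cite{Eproc}, where it gives an inequality for merging p-values. Our protocol builds on the elimination strategy of \cite{BJSW}, which we run once for each possible secret.

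\subsection{Paper Outline}
Section \ref{sec:prelim} contains the model and the standard facts we use. Section \ref{sec:bounds} bounds the evidence for the secret that a transcript can carry while Eve is still in doubt. Section \ref{sec:reliable} gives the protocol and proves the main results, and Section \ref{sec:game} applies them to the game. We end with some open problems.

\section{Preliminaries}\label{sec:prelim}
Information is measured in nats, and $\E[Z;A]$ means $\E[Z1_A]$. A \emph{Bernoulli sum} is a random variable distributed as a finite sum of independent $\{0,1\}$-valued variables. If $N$ is a Bernoulli sum with mean $\mu$ and variance $\sigma^2$, then:
\begin{itemize}
\item[(B1)] $\Pr(N=r)\le1/\sigma$ for all $r$.
\item[(B2)] $|\Pr(N\ge r)-\Phi((\mu-r)/\sigma)|\le1/\sigma$ for all real $r$ (Berry--Esseen).
\item[(B3)] $\E e^{s(N-\mu)}\le e^{s^2\sigma^2}$ for $|s|\le1$.
\item[(B4)] $\Pr(N\le\mu/2)\le e^{-\mu/8}$, and $\Pr(N\ge r)\le e^{r-\mu}(\mu/r)^r$ for $r>\mu$ (Chernoff).
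\item[(B5)] $\Pr(N\ge\lfloor\mu\rfloor)\ge1/2$ (Jogdeo and Samuels \cite{JS}).
\end{itemize}

We write $e_j(w)$ for the $j$th elementary symmetric polynomial of a non-negative vector $w$. Newton's inequalities imply $e_j^2\ge e_{j-1}e_{j+1}$. A polynomial is \emph{stable} if it is non-zero whenever all its variables have positive imaginary part. Differentiating a stable polynomial, or setting one of its variables to a real number, gives a polynomial that is stable or identically zero \cite[Lemma 2.4]{Wag}.

\subsection{Model}
We use the collaborating model of \cite{Jak}. The secret $X$ is uniform on $\{1,\dots,M\}$ and independent of the set $S\subseteq\{1,\dots,n\}$ of leakers. The other players are called \emph{innocent}. In $\Fixed(l,n)$ the set $S$ is uniform among the sets of size $l$. In $\Indep_b(n)$ it contains each player independently with probability $b$.

Given the transcript so far, a protocol either stops or names a speaker and discrete distributions $p_?,p_1,\dots,p_M$. The speaker broadcasts a message drawn from $p_X$ if she is a leaker and from $p_?$ otherwise. Each protocol has some finite bound on its number of messages. The final transcript is $T$, and Frank's guess is a function $D(T)$. We write $P_x$ for probability given $X=x$, and put
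\[c_i=c_i(x,t)=P_x(i\in S\mid T=t).\]

\begin{defi}
Let $c\in(0,1)$. A transcript $t$ with $P_x(t)>0$ is \emph{deniable for $x$} if $c_i(x,t)\le c$ for all $i$. A run is a \emph{success} if $D(T)=X$ and $T$ is deniable for $X$. A \emph{risky protocol with error $\epsilon$} has $P_x(\text{success})\ge1-\epsilon$ for all $x$. It is \emph{safe} if in addition $T$ is always deniable for $X$. We let $\Ms\le\Mr$ be the suprema of the $M$ for which such protocols exist.
\end{defi}

In \cite{Jak}, $M$ is a power of two. Our protocols work for all $M$ up to the stated bounds, so that restriction only affects the $O(1)$ terms.

\section{Bounds on the likelihood ratio}\label{sec:bounds}

\subsection{Weights}
Fix a protocol and a secret $x$. Let $Q$ be the distribution of the transcript when everyone uses $p_?$. It does not depend on $x$. The \emph{weight} $w_i$ of player $i$ is the product of $p_x(\alpha)/p_?(\alpha)$ over the messages $\alpha$ she has sent, and is undefined if a denominator vanishes. If $Q(t)>0$, then
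\begin{equation}\label{eq:product}
P_x(T=t\mid S)=Q(t)\prod_{i\in S}w_i.
\end{equation}
All weights start at $1$. A message changes only the speaker's weight, and if it is drawn from $p_?$, it does not increase that weight in expectation.

If $Q(t)=0<P_x(t)$, some player has sent a message that an innocent would never send, so her $c_i$ is $1$. Hence on deniable transcripts all weights are defined, and so is the likelihood ratio $\Lambda=\Lambda_x(t)=P_x(t)/Q(t)$.

\begin{lemm}\label{lemm:test}
For every $\theta>0$,
\begin{align*}
\Pr(\text{success})&\le\frac\theta M+\max_x\E_Q\big[(\Lambda_x-\theta)^+;\ T\text{ deniable for }x\big]\\
&\le\frac\theta M+\max_xP_x\big(T\text{ deniable for }x,\ \Lambda_x>\theta\big).
\end{align*}
\end{lemm}
\begin{proof}
We have $P_x(\text{success})=\E_Q[\Lambda_x;\ D(T)=x,\ T\text{ deniable for }x]$. Use $\Lambda_x\le\theta+(\Lambda_x-\theta)^+$, average over $x$, and note that $\sum_xQ(D(T)=x)=1$. The second line follows from $(\Lambda_x-\theta)^+\le\Lambda_x1_{\Lambda_x>\theta}$.
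\end{proof}

\subsection{The level of a transcript}
For the rest of this section we consider $\Fixed(l,n)$ with $l\ge2$. Since $\sum_ic_i=l$, deniable transcripts can only exist if $b=l/n\le c$, so we assume this. Define
\[m=n-l,\qquad a=\frac{l(1-c)}{c},\qquad\bar v=\frac am\le1,\]
\[H=l\big(\kappa(c)-\kappa(b)\big),\qquad V=\frac{l^2(1-\bar v)}{a}=l\left(\frac c{1-c}-\frac b{1-b}\right).\]
One can think of $a$ as the number of innocents who have to remain suspects, and of $\bar v$ as their share of all the innocents. For $v>0$ let
\[\theta(v)=\binom nl^{-1}\left(\frac{1-c}{cv}\right)^l\frac{e^{l\kappa(c)}}{\sqrt{(1-c)(l-1)}}.\]
By Stirling's formula, $\ln\binom nl=-l\ln b-m\ln(1-b)-\frac12\ln l+O(1)$. As $\frac{1-c}{c\bar v}=\frac{1-b}{b}$, we get for all real $y$ that
\begin{equation}\label{eq:theta}
\ln\theta(\bar ve^{-y/l})=H+y+O(1),
\end{equation}
with a constant depending only on $c$.

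By \eqref{eq:product} we have $\Lambda=e_l(w)/\binom nl$, and the posterior probability of a set $S$ is $\prod_{i\in S}w_i/e_l(w)$. We compare this distribution with a product distribution.

\begin{defi}
For a deniable transcript $t$, let
\[z=\frac{e_{l-1}(w)}{e_l(w)},\qquad\pi_i=\frac{zw_i}{1+zw_i},\qquad\Delta=\sum_i\pi_i(c-\pi_i).\]
The \emph{level} of $t$ is $v(t)=z(1-c)/c$.
\end{defi}

The next lemma shows that a large likelihood ratio requires a low level, and that it is costly to leave players strictly between $0$ and $c$.

\begin{lemm}\label{lemm:level}
For a deniable transcript $t$ we have $\pi_i\le c_i\le c$ for all $i$, $\ l-1\le\sum_i\pi_i\le l$, and
\[\Lambda\le\theta(v(t))\,e^{-\Delta/2}.\]
\end{lemm}
\begin{proof}
Fix $i$ and let $E_j$ be $e_j$ of the weights other than $w_i$. Then $1-c_i=E_l/e_l(w)$, so $E_l$ and $E_{l-1}$ are positive. By Newton's inequality,
\[\frac{E_{l-2}}{E_{l-1}}\le z=\frac{E_{l-1}+w_iE_{l-2}}{E_l+w_iE_{l-1}}\le\frac{E_{l-1}}{E_l}.\]
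As $\pi_i$ is non-decreasing in $z$, this gives
\[\frac{w_iE_{l-2}}{e_{l-1}(w)}\le\pi_i\le\frac{w_iE_{l-1}}{e_l(w)}=c_i.\]
Summed over $i$, the left side is $l-1$ and the right side is $l$.

Let $N$ be a Bernoulli sum with parameters $\pi_i$. Then
\[z^le_l(w)=\Pr(N=l)\prod_i(1-\pi_i)^{-1}.\]
The variance of $N$ is at least $(1-c)(l-1)$, which bounds $\Pr(N=l)$ by (B1). The power series for $\kappa$ gives
\[-\ln(1-\pi_i)=\pi_i\kappa(\pi_i)\le\pi_i\kappa(c)-\pi_i(c-\pi_i)/2,\]
so the product is at most $e^{l\kappa(c)-\Delta/2}$. Now substitute $z=cv(t)/(1-c)$.
\end{proof}

\subsection{Ranking the innocents}\label{sec:ranks}
We must show that no protocol is likely to reach a low level. To do so, we give the innocents ranks whose joint distribution is the same for all protocols. We then show that a low level forces many ranks to be small. The first step is a version of the construction in \cite{BD,DG}.

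\begin{lemm}\label{lemm:mark}
Let $w\ge0$ be a number and $w'\ge0$ a random variable with $\E w'\le w$. There is a random variable $\eta\ge w'$, jointly distributed with $w'$, such that for all $\tau>w$,
\[\tau\Pr(\eta\ge\tau)+\E[w';\eta<\tau]=w.\]
\end{lemm}
\begin{proof}
Write $w'=F(U)$ with $F$ non-decreasing and $U$ uniform on $(0,1)$. Put
\[\beta(u)=\frac1{1-u}\left(w-\int_0^uF\right),\qquad\eta=\beta(U).\]
Then $\beta(u)\ge\frac1{1-u}\int_u^1F\ge F(u)$. The function $\beta$ is locally absolutely continuous on $[0,1)$, with $\beta(0)=w$ and $\beta'=(\beta-F)/(1-u)\ge0$ almost everywhere. So $\{\beta<\tau\}=[0,u_0)$ for some $u_0\le1$, and the claim is that $\tau(1-u_0)+\int_0^{u_0}F=w$. If $u_0<1$, this says $\beta(u_0)=\tau$, which holds by continuity. If $u_0=1$, let $u\to1$ in $0\le w-\int_0^uF<\tau(1-u)$.
\end{proof}

We now run the protocol under $P_x$ and attach a \emph{mark} to each message. The marks exist only in the analysis. Apply Lemma \ref{lemm:mark} with $w$ the speaker's current weight and $w'$ the weight she would have after a message drawn from $p_?$. Once the actual message has been sent, draw its mark from the distribution of $\eta$ given that $w'$ equals her actual new weight. The rule is the same for leakers and innocents. There is no mark if her weight is undefined, which almost surely does not happen to an innocent.

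Let $g_i$ be the maximum of $1$ and the marks of player $i$ so far, so that $g_i\ge w_i$. Let $\G$ be the $\sigma$-algebra generated by $T$ and all the marks. Given $T$, the marks are independent of $S$, so $S$ has the same distribution given $\G$ as given $T$.

When the protocol has ended, draw fresh independent uniform $U_i\in(0,1)$, and give each innocent the \emph{rank}
\[Y_i=\min(1/g_i,\ U_i/w_i),\]
where $U_i/0=\infty$. For $v\in(0,1)$ define
\[q_i(v)=\begin{cases}1&\text{if }g_i\ge1/v,\\ vw_i&\text{otherwise.}\end{cases}\]
Given $\G$ and $S$, the ranks are independent, and $Y_i\le v$ has probability $q_i(v)$.

\begin{lemm}\label{lemm:uniform}
Given $S$, the ranks $(Y_i)_{i\notin S}$ are independent and uniform on $[0,1]$.
\end{lemm}
\begin{proof}
Condition on $S$, fix $v_i\in(0,1)$ for $i\notin S$, and follow $\prod_{i\notin S}q_i(v_i)$ through the protocol. It starts at $\prod v_i$. A message from a leaker does not change it, and a message from an innocent $i$ changes only the $i$th factor. If $g_i\ge1/v_i$, this factor stays $1$. Otherwise $w_i<1/v_i$, and Lemma \ref{lemm:mark} with $\tau=1/v_i$ says that its conditional expectation is preserved. So the product is a martingale with a bounded number of steps, and
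\[P_x(Y_i\le v_i\text{ for all }i\notin S\mid S)=\prod_{i\notin S}v_i.\qedhere\]
\end{proof}

Let $N(v)$ be the number of innocents of rank at most $v$. We have just seen that $N(v)\sim\Bin(m,v)$. Next we look at $N(v)$ given the transcript and the marks.

\begin{lemm}\label{lemm:count}
Let $v\in(0,1)$. On the event that $T$ is deniable and $v(T)\le v$, the distribution of $N(v)$ given $\G$ is that of a Bernoulli sum with mean at least $a-1/c$. If also $v\le2v(T)$, its variance is at most $1+\frac{3\Delta}{c^2(1-c)}$.
\end{lemm}
\begin{proof}
Everything in this proof is conditional on $\G$. Write $q_i=q_i(v)$. The generating function $\E\zeta^{N(v)}$ is the coefficient of $s^l$ in
\[\frac1{e_l(w)}\prod_{i=1}^n(1-q_i+q_i\zeta+w_is).\]
Each factor is stable in $(\zeta,s)$. Differentiating $l$ times in $s$ and setting $s=0$ shows that the generating function is stable. Its coefficients are non-negative, so its roots are real and non-positive. Thus it is a product of generating functions of $\{0,1\}$-valued variables.

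Put $u_i=v(T)w_i=\frac{(1-c)\pi_i}{c(1-\pi_i)}$. By Lemma \ref{lemm:level} we have $u_i\le1$, and hence $q_i\ge u_i$. The same lemma shows that the numbers $c_i-\pi_i$ are non-negative with sum at most $1$. So the mean is
\[\sum_i(1-c_i)q_i\ge\sum_i(1-\pi_i)u_i-1\ge\frac{1-c}c(l-1)-1=a-\frac1c.\]

For the variance, we first note that the events $i\in S$ and $j\in S$ have non-positive covariance when $i\ne j$. Indeed, the covariance is
\[w_iw_j\,\frac{E_{l-2}E_l-E_{l-1}^2}{e_l(w)^2}\le0,\]
where the $E$'s are now the symmetric polynomials of the weights other than $w_i,w_j$. Since $|S|=l$, the sums $\sum_{i\notin S}q_i$ and $\sum_{i\in S}(1-q_i)$ differ by a constant. Conditioning on $S$ therefore gives
\begin{align*}
\Var N(v)&\le\sum_iq_i(1-q_i)+\Var\sum_{i\in S}(1-q_i)\\
&\le\sum_iq_i(1-q_i)+\sum_ic_i(1-q_i).
\end{align*}
If $v\le2v(T)$, then either $q_i=1$ or $u_i\le q_i\le2u_i$. So the variance is at most $1+\sum_i(2u_i+\pi_i)(1-u_i)$. To finish, use $u_i\le\pi_i/c$ and $1-u_i=\frac{c-\pi_i}{c(1-\pi_i)}\le\frac{c-\pi_i}{c(1-c)}$.
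\end{proof}

\subsection{The cost of reasonable doubt}
Our first tail bound is not asymptotic, and holds for all $n\ge l/c$.

\begin{prop}\label{prop:crude}
For every protocol, every $x$ and every $v\in(0,1)$,
\begin{align*}
P_x\big(T\text{ deniable},\ \Lambda>\theta(v)\big)&\le P_x\big(T\text{ deniable},\ v(T)\le v\big)\\
&\le2\Pr\big(\Bin(m,v)\ge a-1-1/c\big).
\end{align*}
\end{prop}
\begin{proof}
The first inequality follows from Lemma \ref{lemm:level}, as $\theta$ is decreasing and $\Delta\ge0$. On the second event, Lemma \ref{lemm:count} and (B5) give $P_x(N(v)\ge a-1-1/c\mid\G)\ge1/2$. Take expectations and use Lemma \ref{lemm:uniform}.
\end{proof}

To get within a constant number of bits, we must replace the factor $2$ by an additive error of order $l^{-1/2}$. Fix $b_0<c$ and $B>0$, and assume that $b\le b_0$, $|y|\le B\sqrt l$ and $l$ is large. Constants may now depend on $c$, $b_0$ and $B$, but on nothing else. Then $\bar v$ is bounded away from $1$, and $V$ is of order $l$. The distribution $\Bin(m,\bar ve^{-y/l})$ has mean $a-ay/l+O(1)$ and variance $a(1-\bar v)(1+O(l^{-1/2}))$. By (B2), whenever $|r-a|\le2$,
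\begin{equation}\label{eq:normal}
\Pr\big(\Bin(m,\bar ve^{-y/l})\ge r\big)=\Phi(-y/\sqrt V)+O(l^{-1/2}).
\end{equation}

\begin{theo}\label{theo:tail}
Under these assumptions, every protocol and every $x$ satisfy
\[P_x\big(T\text{ deniable},\ \Lambda>\theta(\bar ve^{-y/l})\big)\le\Phi(-y/\sqrt V)+O(l^{-1/2}).\]
\end{theo}

The idea is that $N(v)$ can only be far below its conditional mean if $\Delta$ is large. By Lemma \ref{lemm:level}, a large $\Delta$ has to be paid for with a lower level.

\begin{proof}
Call the event $A$. Put $v_j=\bar ve^{-(y+j)/l}$ and $N_j=N(v_j)$ for $0\le j\le l$. By Lemma \ref{lemm:level}, on $A$ we have
\begin{equation}\label{eq:pay}
0\le\Delta<2l\ln\big(v_0/v(T)\big).
\end{equation}
So $A$ is the union of $A_l=A\cap\{v(T)\le v_l\}$ and the events
\[A_j=A\cap\{v_{j+1}<v(T)\le v_j\},\qquad0\le j<l.\]
For large $l$ we have $mv_l\le a/2\le mv_0$, and $v_0$ is bounded away from $1$. Hence $P_x(A_l)$ is exponentially small, by Proposition \ref{prop:crude} and (B4). Moreover, each $N_j$ has variance of order $l$, so (B1) gives
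\begin{equation}\label{eq:atoms}
P_x(N_j=r)=O(l^{-1/2})\quad\text{uniformly in $j$ and $r$.}
\end{equation}
We have
\[P_x(A)\le P_x(N_0\ge a)+P_x(A_l)+\sum_{j<l}P_x(A_j,\ N_0<a),\]
so by \eqref{eq:normal} it is enough to show that the last sum is $O(l^{-1/2})$. For $0\le j<l$,
\[(m-a)(v_0-v_j)=(1-\bar v)mv_0(1-e^{-j/l})\ge\frac{(1-\bar v)aj}{4l}\ge2\gamma j\]
for a constant $\gamma>0$. We split the $j$th term according to whether $N_j>a-\gamma j$.

Suppose first that $N_j>a-\gamma j$ and $N_0<a$. Then $N_j$ is one of at most $\gamma j+1$ integers below $a$, and $N_0-N_j<\gamma j$. Given $N_j=r<a$, Lemma \ref{lemm:uniform} shows that $N_0-N_j$ has distribution $\Bin\big(m-r,\frac{v_0-v_j}{1-v_j}\big)$, whose mean is at least $2\gamma j$. By (B4) and \eqref{eq:atoms},
\begin{equation}\label{eq:case1}
P_x(N_j>a-\gamma j,\ N_0<a)=O\big((\gamma j+1)e^{-\gamma j/4}\,l^{-1/2}\big).
\end{equation}

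For the other case we condition on $\G$ and work on $A_j$. Here $v(T)\le v_j\le2v(T)$, and $\Delta\le2(j+1)$ by \eqref{eq:pay}. By Lemma \ref{lemm:count}, $N_j$ is conditionally a Bernoulli sum with mean $\mu\ge a-1/c$ and variance $\sigma^2\le C_1(j+1)$, for a constant $C_1$. Let $s=\min(1,\gamma/(4C_1))$. Markov's inequality and (B3) give
\[P_x(N_j\le a-\gamma j\mid\G)\le\exp\big(s^2\sigma^2-s\gamma j-s(\mu-a)\big).\]
On the other hand, $\E[\,|N_j-a|\mid\G]\le\sigma+|\mu-a|\le\sigma+\mu-a+2/c$, so by Jensen's inequality
\[e^{-s(\mu-a)}\le e^{s\sigma+2s/c}\,\E\big[e^{-s|N_j-a|}\mid\G\big].\]
We have $s\sigma\le1+s^2\sigma^2$ and $2s^2\sigma^2\le s\gamma(j+1)/2$. Thus on $A_j$,
\[P_x(N_j\le a-\gamma j\mid\G)\le O(e^{-s\gamma j/2})\,\E\big[e^{-s|N_j-a|}\mid\G\big].\]
By \eqref{eq:atoms}, the unconditional expectation $\E e^{-s|N_j-a|}$ is $O(l^{-1/2})$. Therefore
\begin{equation}\label{eq:case2}
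P_x(A_j,\ N_j\le a-\gamma j)=O\big(e^{-s\gamma j/2}\,l^{-1/2}\big).
\end{equation}
Summing \eqref{eq:case1} and \eqref{eq:case2} over $j$ gives $O(l^{-1/2})$.
\end{proof}

\section{Reliable leakage}\label{sec:reliable}
We keep the notation of the previous section and start with the upper bound. Given $\epsilon$, we use $B=(|\Phi^{-1}(\epsilon)|+1)\sqrt{c/(1-c)}$.

\begin{prop}\label{prop:upper}
Fix $0<b_0<c<1$ and $\epsilon\in(0,1)$. For large $l$ and $l/n\le b_0$, any protocol for $\Fixed(l,n)$ with $\Pr(\text{success})\ge1-\epsilon$ has
\[\ln M\le H+\Phi^{-1}(\epsilon)\sqrt V+\tfrac12\ln l+O(1).\]
\end{prop}
\begin{proof}
Let $Cl^{-1/2}$ bound the error term in Theorem \ref{theo:tail}, and take
\[y=\sqrt V\,\Phi^{-1}\big(\epsilon+(C+1)l^{-1/2}\big)=\Phi^{-1}(\epsilon)\sqrt V+O(1).\]
Then $|y|\le B\sqrt l$ for large $l$. Lemma \ref{lemm:test} with $\theta=\theta(\bar ve^{-y/l})$ gives
\[1-\epsilon\le\theta/M+1-\epsilon-l^{-1/2}.\]
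So $M\le\theta\sqrt l$, and we apply \eqref{eq:theta}.
\end{proof}

We now define the protocol from the introduction. Let $k=\lfloor l/c\rfloor+1$ and assume $k<n$. Choose a number $J$ of rounds and a $\delta>0$ with $(1-\delta)k\ge l/c$.
\begin{itemize}
\item There is one list for each possible secret. At the start, each list is open and contains all the players.
\item In each round the players speak in turn. The speaker leaves each open list she is on with probability $\delta$, independently, except that a leaker never leaves list $X$. Her message is the set of lists she leaves.
\item A list is closed as soon as it has exactly $k$ members.
\item If exactly one list is open at the end of some round, Frank guesses that list. Otherwise he guesses arbitrarily.
\end{itemize}

Put $r=k+1-l$, so that $|r-a|\le2$. Let $Z$ be the $r$th smallest of $m$ independent uniform numbers in $[0,1]$. Let each of $Z_1,\dots,Z_{M-1}$ be the $(k+1)$th smallest of $n$ such numbers, with all $M$ variables independent.

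\begin{lemm}\label{lemm:race}
In this protocol $T$ is always deniable for $X$. For any $\epsilon'>0$ we can choose $\delta$ and $J$ such that, for all $x$,
\[P_x(D(T)=x)\ge\Pr(Z<\min\nolimits_jZ_j)-\epsilon'.\]
\end{lemm}
\begin{proof}
Let $X=x$. Players who have left list $x$ have weight $0$. At least $k$ players remain on it. The weight of each of them has been multiplied by $1/(1-\delta)$ once for every turn she had while the list was open, so these weights are within a factor $1-\delta$ of each other. For two remaining players $i\ne i'$ we can write
\[c_i=\alpha w_i+\alpha'w_iw_{i'},\qquad c_{i'}=\alpha w_{i'}+\alpha'w_iw_{i'}\]
with $\alpha,\alpha'\ge0$. Hence $c_{i'}\ge(1-\delta)c_i$. Summing over the remaining players gives $l\ge k(1-\delta)c_i$, so $c_i\le c$.

We can generate the run as follows. Give each player an independent uniform number for each list, but replace the leakers' numbers for list $x$ by $0$. In round $d$, a player leaves an open list if her number for it exceeds $(1-\delta)^d$. A list is then open after round $d$ exactly when its $(k+1)$th smallest number is at most $(1-\delta)^d$. These order statistics are distributed as $Z$ for list $x$ and as the $Z_j$ for the other lists. So Frank is right if $Z<(1-\delta)\min_jZ_j$ and $\min_jZ_j>(1-\delta)^J$. Now take $\delta$ small and then $J$ large.
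\end{proof}

The density of $Z$ is $f(u)=r\binom mru^{r-1}(1-u)^{m-r}$, and the density of $Z_j$ is $(k+1)\binom n{k+1}u^k(1-u)^{m-r}$. Their ratio is
\[\lambda(u)=\binom kl\binom nl^{-1}u^{-l},\]
so the distribution function of $Z_j$ is $G(v)=\int_0^vf/\lambda$. Since $k=l/c+O(1)$, Stirling's formula gives $\ln\binom kl=l\ln\frac{1-c}c+l\kappa(c)-\frac12\ln l+O(1)$. That is,
\begin{equation}\label{eq:lambda}
\ln\lambda(u)=\ln\theta(u)+O(1).
\end{equation}

\begin{theo}\label{theo:main}
Fix $0<b_0<c<1$ and $\epsilon\in(0,1)$. For all sufficiently large $l$ and all $n$ with $b=l/n\le b_0$, both $\ln\Ms$ and $\ln\Mr$ for $\Fixed(l,n)$ equal
\[l\big(\kappa(c)-\kappa(b)\big)+\Phi^{-1}(\epsilon)\sqrt{l\left(\frac{c}{1-c}-\frac{b}{1-b}\right)}+\frac12\ln l+O(1),\]
where the constant depends only on $b_0$, $c$ and $\epsilon$. The protocol above attains the lower bound, and also works for every smaller $M$.
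\end{theo}
\begin{proof}
The upper bound is Proposition \ref{prop:upper}. For the lower bound, (B1) gives
\[uf(u)=r\Pr(\Bin(m,u)=r)\le r\Pr(\Bin(m,r/m)=r)\le C_2\sqrt l\]
for a constant $C_2$, because $r$ is of order $l$ and $r/m$ is bounded away from $1$. Also $\int_0^v\frac{du}{u\lambda(u)}=\frac1{l\lambda(v)}$. Hence $G(v)\le C_2/(\sqrt l\,\lambda(v))$, and a union bound gives, for any $v\in(0,1)$,
\[\Pr(Z\ge\min\nolimits_jZ_j)\le\Pr(Z>v)+M\int_0^vfG\le\Pr(Z>v)+\frac{C_2^2M}{l\lambda(v)}.\]
Let $v=\bar ve^{-y/l}$ with $|y|\le B\sqrt l$, and let $M\le\sqrt l\,\lambda(v)$. We have $\Pr(Z\le v)=\Pr(\Bin(m,v)\ge r)$. So by \eqref{eq:normal}, the right side above is at most $\Phi(y/\sqrt V)+C_3l^{-1/2}$ for a constant $C_3$. Choose
\[y=\sqrt V\,\Phi^{-1}\big(\epsilon-(C_3+1)l^{-1/2}\big)=\Phi^{-1}(\epsilon)\sqrt V+O(1).\]
Lemma \ref{lemm:race} with $\epsilon'=l^{-1/2}$ now gives a safe protocol with error $\epsilon$. By \eqref{eq:theta} and \eqref{eq:lambda}, $\ln(\sqrt l\,\lambda(v))=H+y+\frac12\ln l+O(1)$.
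\end{proof}

In the capacity theorem of \cite{Jak}, the leakers may hide in a crowd of any size. This gives the following.

\begin{coro}\label{coro:crowd}
Fix $c,\epsilon\in(0,1)$. As $l\to\infty$, the suprema over $n$ of $\ln\Ms$ and of $\ln\Mr$ for $\Fixed(l,n)$ are both
\[l(\kappa(c)-1)+\Phi^{-1}(\epsilon)\sqrt{\frac{cl}{1-c}}+\frac12\ln l+O(1),\]
and every $n\ge l^2$ attains this.
\end{coro}
\begin{proof}
For $b\le c/2$ we use Theorem \ref{theo:main}. Compared with $b=0$, the first term drops by at least $lb/2$ and at most $O(lb)$, and the second changes by $O(b\sqrt l)$. The total change is at most $0$ for large $l$, and is $O(1)$ if $n\ge l^2$.

For $c/2<b\le c$, fix $\rho\in(0,1)$ with $-\ln\rho<\kappa(c/2)-1$. Lemma \ref{lemm:test}, Proposition \ref{prop:crude} and (B4) give $1-\epsilon\le\theta(\rho\bar v)/M+o(1)$. By \eqref{eq:theta},
\[\ln M\le l\big(\kappa(c)-\kappa(c/2)-\ln\rho\big)+O(1),\]
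which is below the claimed value for large $l$. For $b>c$ no run is a success.
\end{proof}

\subsection{Leaking above capacity}
For $\rho\in(0,1)$ let $I(\rho)=\frac{1-c}c(\rho-1-\ln\rho)$. The function $-\ln\rho+I(\rho)$ decreases continuously from $\infty$ to $0$ on this interval.

\begin{theo}\label{theo:exponent}
Fix $c\in(0,1)$ and $R>\kappa(c)-1$, and let $\rho\in(0,1)$ solve
\[\kappa(c)-1-\ln\rho+I(\rho)=R.\]
If $\ln M=Rl+o(l)$, then the supremum of $\Pr(\text{success})$ over all $n$ and all protocols for $\Fixed(l,n)$ is $e^{-lI(\rho)+o(l)}$.
\end{theo}
\begin{proof}
We may assume $b\le c$. Since $\kappa(b)\ge1$, equation \eqref{eq:theta} gives $\theta(\rho\bar v)/M\le e^{-lI(\rho)+o(l)}$. The mean of $\Bin(m,\rho\bar v)$ is $\rho a$, so by (B4) the bound in Proposition \ref{prop:crude} for $v=\rho\bar v$ is at most $e^{-lI(\rho)+O(1)}$. Both estimates are uniform in $n$, and Lemma \ref{lemm:test} gives the upper bound.

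For the lower bound take $n=l^2$, fix $\rho'\in(0,\rho)$ and let $v=\rho'\bar v$. Then
\[\Pr(Z\le v)=\Pr(\Bin(m,v)\ge r)=e^{-lI(\rho')+o(l)},\]
by (B4) in one direction, and by Stirling's formula for $\Pr(\Bin(m,v)=r)$ in the other. As $\lambda$ is decreasing, $G(v)\le\Pr(Z\le v)/\lambda(v)$. So by \eqref{eq:theta} and \eqref{eq:lambda},
\[\ln G(v)\le-l\big(\kappa(c)-1-\ln\rho'+I(\rho')\big)+o(l),\]
and hence $MG(v)\to0$. Finally, $\Pr(Z<\min_jZ_j)\ge\Pr(Z\le v)(1-MG(v))$. Apply Lemma \ref{lemm:race} with $\epsilon'=\Pr(Z\le v)/2$, and then let $\rho'\to\rho$.
\end{proof}

\subsection{Independent leakers}
When the leakers are independent, deniability is a separate condition on each weight, and we do not need the ranks.

\begin{theo}\label{theo:indep}
Fix $0<b<c<1$ and $\epsilon\in(0,1)$. As $n\to\infty$, both $\ln\Ms$ and $\ln\Mr$ for $\Indep_b(n)$ equal
\[nb\big(\kappa(c)-\kappa(b)\big)+\Phi^{-1}(\epsilon)\,\kappa(c)\sqrt{nb(c-b)}+\frac12\ln n+O(1).\]
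\end{theo}
\begin{proof}
Let $\bar v=\frac{b(1-c)}{c(1-b)}$, $K\sim\Bin(n,b/c)$, $K'\sim\Bin(n,\bar v)$ and $\lambda_j=(1-b)^n(1-c)^{-j}$. Then $\Pr(K=j)=\lambda_j\Pr(K'=j)$. Let $j_0$ be an integer nearest to $\E K+\Phi^{-1}(\epsilon)\sqrt{\Var K}$. For $j=j_0+O(1)$, the expression in the theorem is $\ln(\sqrt n\,\lambda_j)+O(1)$.

We begin with the upper bound. By \eqref{eq:product}, $\Lambda=\prod_i(1-b+bw_i)$ and $c_i=bw_i/(1-b+bw_i)$, so a deniable transcript has $\bar vw_i\le1$ for all $i$. Define
\[\Psi(w)=\E(\lambda_{\xi_1+\dots+\xi_n}-\lambda_j)^+,\]
where the $\xi_i\in\{0,1\}$ are independent with means $\min(1,\bar vw_i)$. On a deniable transcript $\E\lambda_{\xi_1+\dots+\xi_n}=\Lambda$, so $(\Lambda-\lambda_j)^+\le\Psi(w)$ by Jensen's inequality. The function $\Psi$ is non-negative, and it is non-decreasing and concave in each coordinate. Hence $\Psi(w)$ is a supermartingale under $Q$. Its initial value is $\E(\lambda_{K'}-\lambda_j)^+\le\Pr(K>j)$. Lemma \ref{lemm:test} now gives
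\[1-\epsilon\le\lambda_j/M+\Pr(K>j).\]
By (B2) there is a $j=j_0+O(1)$ with $\Pr(K>j)\le1-\epsilon-n^{-1/2}$, and then $M\le\sqrt n\,\lambda_j$.

For the lower bound, each player names a set of secrets. She includes each secret independently with probability $\bar v$, except that a leaker always includes $X$. All weights are $0$ or $1/\bar v$, so every $c_i$ is $0$ or $c$, as in \cite[Example 1]{Jak}. Frank guesses a secret that was named most often. The count for $X$ is distributed as $K$, and the other counts are independent of it and distributed as $K'$. By (B1), $\Pr(K=d)=O(n^{-1/2})$ for all $d$. As $\lambda_d$ grows geometrically, $\Pr(K'\ge d)=O(n^{-1/2}/\lambda_d)$. So for any $j$ the error is at most
\[\Pr(K<j)+M\sum_{d\ge j}\Pr(K=d)\Pr(K'\ge d)\le\Pr(K<j)+\frac{C_4M}{n\lambda_j}\]
for a constant $C_4$. By (B2) there is a $j=j_0+O(1)$ with $\Pr(K<j)\le\epsilon-C_4n^{-1/2}$, and then every $M\le\sqrt n\,\lambda_j$ works.
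\end{proof}

Let us compare the two models when $l=bn$. The square of the coefficient of $\Phi^{-1}(\epsilon)$ is $\frac{l(c-b)}{(1-c)(1-b)}$ in Theorem \ref{theo:main} and $l(c-b)\kappa(c)^2$ in Theorem \ref{theo:indep}. The inequality between the geometric and logarithmic means gives $\kappa(c)^2<1/(1-c)$. So for $\epsilon<1/2$, a fixed number of leakers can leak less than independent leakers can, by an amount of order $\sqrt l$.

\section{The cryptogenography game with many leakers}\label{sec:game}
The following extension of the game in \cite{BJSW} is from \cite{Jak}. The players run a protocol for $\Fixed(l,n)$ with $M=2^h$. Frank guesses the secret, and then Eve accuses one player. The group wins if Frank is right and the accused player is innocent. Let $\Succ(h,l,n)$ be the supremum of the winning probability against an optimal Eve. This is non-decreasing in $n$ \cite{Jak}, and $\Succ(h,l)$ denotes its limit.

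\begin{theo}\label{theo:game}
Fix $R>0$, and let $l\to\infty$ with $h\ln2=Rl+o(l)$. Then $\Succ(h,l)$ converges to the unique $q\in(0,1)$ with $q=e^{-(1+R)(1-q)}$.
\end{theo}
\begin{proof}
The equation says that $c_R=1-q$ satisfies $\kappa(c_R)-1=R$. It has a unique solution because $\kappa$ increases continuously from $1$ to $\infty$.

Fix a protocol and a rule $D$. The accusation only matters when Frank is right, so Eve accuses an $i$ that maximises $c_i(D(T),T)$. The group then wins with probability
\[\E\big[1-\max_ic_i(X,T);\ D(T)=X\big]=\int_0^1\Pr\big(D(T)=X,\ \max_ic_i(X,T)\le c\big)\,dc.\]
The integrand is the probability of success at threshold $c$. Let $s_l(c)\le1$ be its supremum over $n$, protocols and rules $D$. This is non-decreasing in $c$, and $\Succ(h,l)\le\int_0^1s_l(c)\,dc$. By Theorem \ref{theo:exponent}, $s_l(c)\to0$ for every $c\in(0,c_R)$. Bounded convergence gives $\limsup\Succ(h,l)\le1-c_R$.

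The matching lower bound is due to Jakobsen \cite{Jak}, and also follows from Theorem \ref{theo:main}. For $c\in(c_R,1)$, $\epsilon\in(0,1)$, large $l$ and $n\ge l^2$, there is a safe protocol with $M=2^h$ and error $\epsilon$. It wins with probability at least $(1-\epsilon)(1-c)$. Let $\epsilon\to0$ and $c\to c_R$.
\end{proof}

\section{Open problems}
We have not identified the $O(1)$ term in Theorem \ref{theo:main}, and we do not know how it differs between safe and risky protocols. We also kept $\epsilon$ fixed, so the best exponent of the error probability at rates below capacity remains open.

Our protocol is explicit, but it keeps one list for each possible secret. Can the second term of \eqref{eq:main} be reached with communication and computation polynomial in $n$?

Finally, Lemma \ref{lemm:uniform} does not use the distribution of $S$, whereas Lemmas \ref{lemm:level} and \ref{lemm:count} do. Finding substitutes for these two lemmas may be a way to approach the question in \cite{Jak} about more general distributions of leakers.

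\end{document}
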